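# Optimal linearly separable approximation of Matérn covariance operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline-online samplers for Gaussian random fields with an uncertain correlation length require a covariance operator that is a short linear combination of fixed operators. Matérn covariance operators have this form only approximately. We determine the smallest number of terms that achieves a tolerance $\varepsilon$ in the operator norm, up to a factor $1+o(1)$ as $\varepsilon\to0$ and uniformly in the smallest admissible correlation length. The result holds for every finite smoothness and every bounded domain in $\mathbb R^d$. The lower bound applies to arbitrary separable approximations. The upper bound is attained by linear combinations of Matérn operators that are valid covariance operators for all parameter values. In particular, the correlation length need not be bounded away from zero, and in that case the optimal $N$-term error is $\exp(-(\pi+o(1))\sqrt{dN})$.

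## 1. Introduction

Gaussian random fields with Matérn covariance are standard inputs in uncertainty quantification. Their correlation length $\ell$ is rarely known, so hierarchical models treat it as random. A Monte Carlo method then meets a new dense covariance operator $\mathcal C(\ell)$ in every step. Most of the work can be done in advance if
$$\mathcal C(\ell)\approx\sum_{j=1}^N F_j(\ell)\,\mathcal A_j$$
with scalar functions $F_j$ and fixed operators $\mathcal A_j$. Storage and online assembly cost are proportional to $N$.

Latz, Eisenberger and Ullmann [13, Lemma 3.7, Proposition 3.10] obtain such an approximation by truncating a series for the Bessel function $K_\nu$. For non-integer smoothness $\nu$ and $0<\underline\ell\le\ell\le\operatorname{diam}D$, their bound for the error in the operator norm is
$$\mathrm{const}\cdot(1+\zeta^{2\nu})\exp(\zeta^2/4)\,\frac{\zeta^{2N}}{N!},\qquad \zeta:=\operatorname{diam}(D)/\underline\ell .\tag{1.1}$$
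Their proof expands in $\sqrt{2\nu}|x-y|/\ell$, so for $\nu>1/2$ one should read $\sqrt{2\nu}\,\zeta$ for $\zeta$ in (1.1).

**Example 1.1.** Take the exponential covariance, $\nu=1/2$, and $\zeta=100$. The factor $\zeta^{2N}/N!$ is at least one for all $N\le10^4$. Moreover, the two-term truncation has the kernel $1-|x-y|/\ell$. Testing with a constant function shows that it is not positive semidefinite for small $\ell$.

The example raises two questions. The first is how many terms are really needed. The second is whether positivity costs additional terms. In [13] positivity is restored by discarding negative eigenvalues, a nonlinear operation that need not preserve the separated form.

Later work has developed other constructions. Kressner, Latz, Massei and Ullmann [12] compute separable expansions numerically and analyse the effect of lost positivity on cross approximation. Interpolation in the hyperparameters is used in [8, 9, 10]. For analytic kernels, Webb [18] bounds the separation error by Zolotarev-type numbers, see also [2]. Estimates of this kind lead to $O(\log\zeta\cdot\log\varepsilon^{-1})$ terms. We are not aware of matching lower bounds or sharp constants for the Matérn family.

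We answer both questions asymptotically. Let $L=\log\varepsilon^{-1}$ and $\zeta_*=\min\{\zeta,\varepsilon^{-1/d}\}$. Theorem 5.2 states that the optimal number of terms, with or without positivity, is
$$(1+o(1))\Big[L\,\Phi\Big(\frac{\sqrt{2\nu}\,\zeta_*}{L}\Big)-\frac d{\pi^2}\log^2\zeta_*\Big]\qquad(\varepsilon\to0),$$
uniformly for $2\le\zeta\le\infty$. Here $\Phi$ is given explicitly by elliptic integrals. A transition law of a similar type is known for the time-frequency limiting operator [3].

The paper is structured as follows. Section 2 fixes the setting. In §3 we construct valid approximations, and in §4 we prepare the lower bounds. The two are matched in §5. The lemmas are proved in the appendix.

## 2. Mathematical framework

### 2.1. Matérn covariance operators

Let $D\subset\mathbb R^d$, $d\ge1$, be non-empty, open, bounded and connected. Let $X:=L^2(D;\mathbb R)$, and let $\|\cdot\|$ be the operator norm on $X$. The set $\mathrm{CO}(X)$ of valid covariance operators consists of the self-adjoint, positive semidefinite, trace-class operators.

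**Definition 2.1.** For $\nu\in(0,\infty)$ and $\kappa>0$ let
$$M(z):=\frac{2^{1-\nu}}{\Gamma(\nu)}z^\nu K_\nu(z),\qquad c_\kappa(x):=M(\kappa|x|).$$
Let $\mathcal C_\kappa$ be the integral operator on $X$ with kernel $c_\kappa(x-y)$. The *Matérn covariance operator* is $\mathcal C(\nu,\ell):=\mathcal C_\kappa$ with $\kappa=\sqrt{2\nu}/\ell$.

A variance $\sigma^2\neq1$ only multiplies all coefficients and errors by $\sigma^2$. Likewise, dilating $D$ and $\ell$ by $t$ multiplies all errors by $t^d$. We use this to normalise $\operatorname{diam}D$.

Throughout, $C$ denotes positive constants that may depend on $d,\nu,D$ and on fixed auxiliary parameters $\gamma_0,a,\eta,\tau$. We write $z_-:=\max\{-\operatorname{Re}z,0\}$, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$.

Standard facts on Bessel functions [14, Ch. 10] give
$$|M(z)|\le C(1+|z|)^\nu e^{-\operatorname{Re}z}\qquad(|\arg z|\le\pi),\tag{2.1}$$
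$$M(z)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-t-z^2/(4t)}t^{\nu-1}\,dt\qquad(z>0).\tag{2.2}$$
The second formula is the Gaussian mixture representation, cf. [17]. It implies $0<M\le1$ on $(0,\infty)$. With $\alpha:=\nu+d/2$ and a constant $A_0>0$, it also yields the Fourier and Mellin transforms
$$\hat c_\kappa(\xi)=A_0\kappa^{-d}\Big(1+\frac{|\xi|^2}{\kappa^2}\Big)^{-\alpha},\qquad \widetilde M(p):=\int_0^\infty M(z)z^{p-1}dz=\frac{2^{p-1}\Gamma(\frac p2)\Gamma(\frac p2+\nu)}{\Gamma(\nu)}\tag{2.3}$$
for $\operatorname{Re}p>0$. In particular, $\|\mathcal C_\kappa\|\le A_0\kappa^{-d}$.

### 2.2. Linearly separable approximations

For $\zeta\in(1,\infty]$ let $R_\zeta:=\{\ell>0:\operatorname{diam}(D)/\zeta\le\ell\le\operatorname{diam}D\}$.

**Definition 2.2.** The *optimal $N$-term error* is
$$E_N(\zeta):=\inf_{F_j,\mathcal A_j}\ \sup_{\ell\in R_\zeta}\Big\|\mathcal C(\nu,\ell)-\sum_{j=1}^NF_j(\ell)\mathcal A_j\Big\|,$$
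where the $F_j$ are arbitrary real functions and the $\mathcal A_j$ are arbitrary bounded operators. We define $E_N^+(\zeta)\ge E_N(\zeta)$ in the same way, under three restrictions:

- $\mathcal A_j=\mathcal C(\nu,\ell_j)$ for some $\ell_j>0$;
- the $F_j$ are bounded and continuous;
- the sum belongs to $\mathrm{CO}(X)$ for all $\ell\in R_\zeta$.

Finally, $N_{\rm lin}(\varepsilon,\zeta):=\min\{N:E_N(\zeta)\le\varepsilon\}$, and $N^+_{\rm lin}(\varepsilon,\zeta)$ is defined analogously.

### 2.3. The rate function

Let $\mathbf K,\mathbf E$ be the complete elliptic integrals. For a modulus $k\in(0,1)$ and $k'=\sqrt{1-k^2}$ put
$$P(k):=2\mathbf K(k)-\mathbf E(k)=\int_0^{\pi/2}\frac{1+k^2\sin^2\varphi}{\sqrt{1-k^2\sin^2\varphi}}\,d\varphi,\qquad Q(k):=\mathbf K(k')+\mathbf E(k').$$

**Definition 2.3.** The function $\Phi:(0,\infty)\to(0,\infty)$ is given by
$$\Phi(\tau):=\frac{Q(k)}{\pi P(k)},\qquad\text{where}\quad\tau=\frac{1-k^2}{kP(k)}.$$

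Since $P$ increases from $\pi/2$ to $\infty$, the modulus $k$ is uniquely determined and $\Phi$ is continuous. From $\mathbf K(k)\sim\log(1/k')$ as $k\to1$ we obtain
$$\Phi(\tau)\sim\frac1{\log(1/\tau)}\quad(\tau\to0),\qquad\Phi(\tau)\sim\frac2{\pi^2}\log\tau\quad(\tau\to\infty).\tag{2.4}$$

## 3. Construction of valid approximations

### 3.1. Approximation by snapshots

Let $\kappa_1,\dots,\kappa_N>0$ be distinct nodes. We approximate $c_\kappa$ from $\mathcal V:=\operatorname{span}\{c_{\kappa_1},\dots,c_{\kappa_N}\}$. For short correlation lengths we use weighted rational interpolation, in the manner of [16, 18], with the Blaschke product
$$B(z):=\prod_{j=1}^N\frac{\kappa_j-z}{\kappa_j+z}.$$

**Lemma 3.1.** *For all $\kappa>0$,*
$$\Big\|c_\kappa-\sum_{j=1}^N\Big(\frac{\kappa_j}\kappa\Big)^d\frac{2\kappa B(\kappa)}{(\kappa^2-\kappa_j^2)B'(\kappa_j)}\,c_{\kappa_j}\Big\|_{L^1(\mathbb R^d)}\le CN^{\nu+d}\kappa^{-d}|B(\kappa)|.$$

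*Proof.* See Appendix A.1. ∎

This estimate does not use the boundedness of $D$, which matters for longer correlation lengths. For $b\ge1$ let $q(z):=\sqrt{z^2+b^2}$ be the branch with positive real part on $\Omega:=\mathbb C\setminus\{iy:y\in\mathbb R,\ |y|\ge b\}$. It is even. Put $q_j:=q(\kappa_j)$ and
$$U(z):=e^{(q(z)-z)/2}\prod_{j=1}^N\frac{z-\kappa_j}{q(z)+q_j}.\tag{3.1}$$

**Lemma 3.2.** *Let $\gamma_0>0$, let the nodes lie in $[\gamma_0,\gamma]$, and let $b\ge1$. Then*
$$\operatorname{dist}_{L^\infty(\mathbb B)}(c_\kappa,\mathcal V)\le C(b+\gamma)^C|U(\kappa)|\qquad(\gamma_0\le\kappa\le\gamma).$$

*Proof.* See Appendix A.3. ∎

### 3.2. Positivity

One additional snapshot restores positivity. The proof uses a smooth cut-off of the kernel, a device also found in [1].

**Lemma 3.3.** *Let $\operatorname{diam}D=1$, let $I\subset(0,\infty)$ be a compact interval, and suppose that $\operatorname{dist}_{L^1(\mathbb B)}(c_\kappa,\mathcal V)<\delta$ for all $\kappa\in I$. Then there are constants $F_0,\kappa_0>0$ and continuous functions $F_1,\dots,F_N$ such that*
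$$\widetilde{\mathcal C}_\kappa:=F_0\,\mathcal C_{\kappa_0}+\sum_{j=1}^NF_j(\kappa)\,\mathcal C_{\kappa_j}\quad\text{satisfies}\quad0\le\widetilde{\mathcal C}_\kappa-\mathcal C_\kappa\le2^{\alpha+2}\delta\,\mathrm{Id}\qquad(\kappa\in I).$$
*In particular, $\widetilde{\mathcal C}_\kappa\in\mathrm{CO}(X)$.*

*Proof.* See Appendix A.4. ∎

For $\kappa>\kappa':=\max I$ we can freeze the coefficients, that is, set $\widetilde{\mathcal C}_\kappa:=\widetilde{\mathcal C}_{\kappa'}$. Then
$$\|\widetilde{\mathcal C}_\kappa-\mathcal C_\kappa\|\le2^{\alpha+2}\delta+2A_0(\kappa')^{-d}\qquad(\kappa\ge\min I).\tag{3.2}$$

This already gives a non-asymptotic replacement for (1.1). It is free of $\underline\ell$, includes integer $\nu$, and allows $\nu$ to be a second hyperparameter.

**Proposition 3.4.** *Let $0<\underline\nu\le\overline\nu<\infty$. For every $N\ge1$ there are $\ell_1,\dots,\ell_N>0$ and functions $F_j$ such that, for all $\nu\in[\underline\nu,\overline\nu]$ and $\ell\in(0,\operatorname{diam}D]$, the operator $\widetilde{\mathcal C}(\nu,\ell):=\sum_{j=1}^NF_j(\nu,\ell)\,\mathcal C(\overline\nu,\ell_j)$ lies in $\mathrm{CO}(X)$ and*
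$$\|\widetilde{\mathcal C}(\nu,\ell)-\mathcal C(\nu,\ell)\|\le C(\underline\nu,\overline\nu,D)\,N^{\overline\nu+d}e^{-\pi\sqrt{dN}}.$$

*Proof.* We may assume that $\operatorname{diam}D=1$ and that $N$ is large. Ganelius' theorem [6], in the form [16, Theorem 4.2], provides for every $r>0$ and all large $n$ points $a_1,\dots,a_n\in(0,1]$ with
$$\max_{0\le x\le1}x^r\prod_{j=1}^n\Big|\frac{x-a_j}{x+a_j}\Big|\le C(r)\,e^{-\pi\sqrt{rn}}.$$
After a small perturbation the points are distinct. Take $r=d$, $n=N-1$ and $\kappa_j=\sqrt{2\underline\nu}/a_j$. Apply Lemmas 3.1 and 3.3, and then (3.2) with $\kappa'$ large. This gives a valid approximation with the required error and bounded continuous coefficients, for smoothness $\overline\nu$ and all $\kappa\ge\sqrt{2\underline\nu}$.

Now let $\nu<\overline\nu$ and $Y\sim\mathrm{Beta}(\nu,\overline\nu-\nu)$. The product of $Y$ and an independent $\mathrm{Gamma}(\overline\nu)$ variable has law $\mathrm{Gamma}(\nu)$. Hence (2.2) gives $M_\nu(z)=\mathbb E\,M_{\overline\nu}(z/\sqrt Y)$, where the index denotes the smoothness. We average the approximations at $\kappa/\sqrt Y\ge\kappa$ over $Y$. This preserves the snapshots, the positivity and the error bound. ∎

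## 4. Lower bounds

We use test functions that are biorthogonal to the snapshots, as in the moment method of control theory [5]. They are measured in the Wiener norm $\|H\|_A:=(2\pi)^{-d}\|\hat H\|_{L^1}$. This norm is submultiplicative and invariant under dilations, and it satisfies $\|H\|_A\le C\|H\|_{W^{d,2}(\mathbb R^d)}$.

**Lemma 4.1.** *Let $0<a<\operatorname{diam}D$ and $\sqrt{2\nu}/\kappa_i\in R_\zeta$ for $i=1,\dots,N$. Let $H_1,\dots,H_N$ be real radial functions, supported in $a\mathbb B$, with $|\int c_{\kappa_i}H_j-\delta_{ij}|\le1/(2N)$ for all $i,j$. Then*
$$E_{N-1}(\zeta)\ge\big(CN\max_j\|H_j\|_A\big)^{-1}.$$

*Proof.* See Appendix A.5. ∎

The function $U$ from the upper bound also controls the lower bound, provided that $b$ satisfies
$$\sum_{j=1}^N\frac1{q_j}=\frac12.\tag{4.1}$$

**Lemma 4.2.** *Let $a>1$ and $\gamma_0>0$, let the nodes lie in $[\gamma_0,\gamma]$, and let $b\ge1$ satisfy (4.1). Then there are real radial functions $H_j$, supported in $a\mathbb B$, with*
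$$\int c_{\kappa_i}H_j=\delta_{ij},\qquad\|H_j\|_A\le\frac{C(b+\gamma)^C}{|U'(\kappa_j)|}.$$

*Proof.* See Appendix A.6. ∎

For short correlation lengths we use the following counterpart of Lemma 3.1.

**Lemma 4.3.** *Let $0<\eta<1/5$. There is a constant $k_0$ such that the following holds for all large $L$. For each integer $k$ with $\log L+k_0\le k\le(1-5\eta)L/d-1$, put*
$$\omega_k:=\tfrac2\pi\big((1-4\eta)L-d(k+1)\big).$$
*Let $\log\kappa_j$ run through the union of the sets $(k+\frac\pi{\omega_k}\mathbb Z)\cap[k,k+1-\eta]$. Then there are real radial functions $H_j$, supported in $\frac12\mathbb B$, with*
$$\Big|\int c_{\kappa_i}H_j-\delta_{ij}\Big|\le2e^{-\eta^3L},\qquad\|H_j\|_A\le e^{(1-\eta)L}.$$

*Proof.* See Appendix A.7. ∎

## 5. The optimal number of terms

It remains to choose nodes for which Lemmas 3.2 and 4.2 match. This is an equilibrium problem with an external field in the sense of [15], and it can be solved explicitly.

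**Lemma 5.1.** *Fix $\gamma_0>0$.*

*(a) Let $\gamma>\gamma_0$ and $N/\gamma\to\infty$, and take the Chebyshev nodes of $[\gamma_0,\gamma]$. Then (4.1) has a solution $b\sim2N$, and*
$$\max_{[\gamma_0,\gamma]}|U|\le\Big(\frac{(e+o(1))(\gamma-\gamma_0)}{16N}\Big)^N,\qquad\min_j|U'(\kappa_j)|\ge\Big(\frac{(e-o(1))(\gamma-\gamma_0)}{16N}\Big)^N.$$

*(b) Let $L\to\infty$, $\gamma\ge2\gamma_0$ and $\gamma/L\to\tau\in[0,\infty)$. Then there are $N\sim L\Phi(\gamma/L)$ nodes in $[\gamma_0,\gamma]$ and a solution $1\le b=O(L)$ of (4.1) such that*
$$\max_{[\gamma_0,\gamma]}|U|\le e^{-L+o(L)},\qquad\min_j|U'(\kappa_j)|\ge e^{-L-o(L)}.$$

*Proof.* See Appendix A.8. ∎

Together, the lemmas give our main result.

**Theorem 5.2.** *Let $\nu\in(0,\infty)$, and let $D\subset\mathbb R^d$ be non-empty, open, bounded and connected. Put $L=\log\varepsilon^{-1}$, $\zeta_*=\min\{\zeta,\varepsilon^{-1/d}\}$ and*
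$$\mathcal N(\varepsilon,\zeta):=L\,\Phi\Big(\frac{\sqrt{2\nu}\,\zeta_*}L\Big)-\frac d{\pi^2}\log^2\zeta_* .$$
*Then, as $\varepsilon\to0$ and uniformly for $\zeta\in[2,\infty]$,*
$$\frac{N_{\rm lin}(\varepsilon,\zeta)}{\mathcal N(\varepsilon,\zeta)}\to1\qquad\text{and}\qquad\frac{N^+_{\rm lin}(\varepsilon,\zeta)}{\mathcal N(\varepsilon,\zeta)}\to1.$$

*Proof.* Put $\gamma_0=\sqrt{2\nu}$ and $\gamma=\gamma_0\zeta_*$. It suffices to treat sequences $(\varepsilon,\zeta)$ with $\varepsilon\to0$ and $\gamma/L\to\tau\in[0,\infty]$. Since $N_{\rm lin}\le N_{\rm lin}^+$, we bound $N^+_{\rm lin}$ from above and $N_{\rm lin}$ from below. Fix $\eta\in(0,1/5)$. Each estimate below leaves room for a constant factor in the error, so we may normalise $\operatorname{diam}D$ freely.

*Case 1: $\tau<\infty$.* Eventually $\zeta=\zeta_*=O(L)$. By (2.4) we have $L\Phi(\gamma/L)\ge L/(C\log L)$, and so $\mathcal N\sim L\Phi(\gamma/L)$.

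Let $\operatorname{diam}D=1$, so that $\kappa$ ranges over $[\gamma_0,\gamma]$. Apply Lemma 5.1(b) with $(1+\eta)L$ in place of $L$. Lemmas 3.2 and 3.3 give a valid approximation with error $o(\varepsilon)$. Thus
$$N_{\rm lin}^+\le(1+\eta+o(1))\,L\,\Phi\Big(\frac\gamma{(1+\eta)L}\Big).$$

Next let $\operatorname{diam}D=1+\eta$, so that $\kappa$ ranges over $(1+\eta)^{-1}[\gamma_0,\gamma]$. Apply Lemma 5.1(b) to this interval with $(1-\eta)L$ in place of $L$. Lemmas 4.1 and 4.2 with $a=1+\eta/2$ give $E_{N-1}\ge e^{-(1-\eta)L-o(L)}$. Thus
$$N_{\rm lin}\ge(1-\eta-o(1))\,L\,\Phi\Big(\frac\gamma{(1-\eta^2)L}\Big).$$
Now let $\eta\to0$, using the continuity of $\Phi$ if $\tau>0$ and (2.4) if $\tau=0$.

*Case 2: $\tau=\infty$.* Let $\operatorname{diam}D=1$, $s_0=\log L$ and $s_1=\log\gamma$. Then $s_1-s_0\to\infty$ and $d\,s_1\le L+O(1)$. Put
$$J:=\frac2{\pi^2}\int_{s_0}^{s_1}(L-d\,s)\,\mathrm ds=\frac2{\pi^2}L(s_1-s_0)-\frac d{\pi^2}(s_1^2-s_0^2).$$
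We have $J\ge(\pi^{-2}-o(1))L(s_1-s_0)$. Hence $L=o(J)$, and (2.4) gives $\mathcal N\sim J$.

For the lower bound, take the nodes of Lemma 4.3 that belong to indices $k\le s_1-1$. Each $k$ contributes at least $(1-\eta)\omega_k/\pi$ nodes. For $s\ge(1-5\eta)L/d$ we have $L-d\,s\le5\eta L$. The number $N$ of nodes therefore satisfies $N\ge(1-O(\eta)-o(1))J$ and $N=O(L^2)$. Lemma 4.1 gives $E_{N-1}\ge e^{-(1-\eta)L}/(CL^2)$, so $N_{\rm lin}\ge N$.

For the upper bound, we first cover $\kappa\in[\gamma_0,L]$. By Lemma 3.2 and Lemma 5.1(b), applied with $2L$ in place of $L$, we reach the error $o(\varepsilon)$ there with $O(L)$ nodes.

To cover the remaining range, let $g(u):=\log\coth(u/2)$. This function is positive and decreasing, and $\int_0^\infty g=\pi^2/4$. Fix $r_0$ with $\int_{1/r_0}^{r_0}g\ge(1-\eta/2)\pi^2/4$, and fix a large constant $r_1$. For each integer $k\in[s_0-r_0-1,\,s_1+r_1+r_0]$ divide $[k,k+1]$ into
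$$\big\lceil\tfrac2{\pi^2}\big((1+3\eta)L-dk\big)\big\rceil$$
equal parts, and use the division points as values of $\log\kappa_j$. This adds at most $(1+O(\eta)+o(1))J=O(L^2)$ nodes. Let $B$ be their Blaschke product.

Let $s\in[s_0,s_1+r_1]$, and define $h$ by $1/h=\frac2{\pi^2}((1+2\eta)L-d\,s)$. For large $L$ we have $h\le1/r_0$, and all gaps that meet $[s-r_0,s+r_0]$ have length at most $h$. Therefore
$$-\log|B(e^s)|=\sum_jg(|s-\log\kappa_j|)\ge2\sum_{1\le i\le r_0/h}g(ih)\ge\frac2h\int_h^{r_0}g\ge(1+\eta)L-d\,s.$$
By Lemma 3.1 the $L^1$ error at $\kappa=e^s$ is at most $L^Ce^{-(1+\eta)L}=o(\varepsilon)$.

Finally, apply Lemma 3.3 to the union of both node sets on $[\gamma_0,e^{r_1}\gamma]$. Larger values of $\kappa$ occur only if $\zeta_*=\varepsilon^{-1/d}$. They are covered by (3.2) when $r_1$ is large enough. Hence $N_{\rm lin}^+\le(1+O(\eta)+o(1))J$, and we let $\eta\to0$. ∎

By (2.4), the theorem contains the following regimes.

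| Range of $\zeta$ | Optimal number of terms, up to $1+o(1)$ |
|---|---|
| $\zeta=o(L)$ | $L/\log(L/\zeta)$ |
| $\sqrt{2\nu}\,\zeta/L\to\tau\in(0,\infty)$ | $\Phi(\tau)L$ |
| $\zeta/L\to\infty$ and $\zeta\le\varepsilon^{-1/d}$ | $\frac2{\pi^2}L\log(\zeta/L)-\frac d{\pi^2}\log^2\zeta$ |
| $\varepsilon^{-1/d}\le\zeta\le\infty$ | $L^2/(\pi^2d)$ |

The count saturates in the last row because the error is absolute, as in (1.1), and $\|\mathcal C(\nu,\ell)\|\le C\ell^d$. For fixed $\zeta$, the bound (1.1) already gives the leading term $L/\log L$. In this case the lemmas give finer information.

**Corollary 5.3.** *Both $E_N(\infty)$ and $E_N^+(\infty)$ are of the form $\exp(-(\pi+o(1))\sqrt{dN})$. For fixed $\zeta\in(1,\infty)$, both $E_N(\zeta)$ and $E_N^+(\zeta)$ are of the form*
$$\frac1{N!}\Big(\frac{\sqrt{2\nu}\,(\zeta-1)}{16}+o(1)\Big)^N\qquad(N\to\infty).$$

*Proof.* The first claim follows by inverting the last row of the table. For the second, repeat Case 1 with part (a) of Lemma 5.1 in place of part (b). This gives
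$$\frac{e(\gamma-\gamma_0)}{16(1+\eta)}\le\liminf_{N\to\infty}NE_N^{1/N}\le\limsup_{N\to\infty}N(E_N^+)^{1/N}\le\frac{e(\gamma-\gamma_0)}{16}$$
with $\gamma=\gamma_0\zeta$. Let $\eta\to0$ and use Stirling's formula. ∎

Thus the exponent in Proposition 3.4 is optimal. In Example 1.1, the base $\zeta^2=10^4$ in (1.1) is replaced by the optimal base $99/16$.

**Remark 5.4.** Let $W$ be any orthonormal reduced basis, and let $\widetilde{\mathcal C}(\ell)$ be one of our approximations with error $\varepsilon$. The reduced matrix $W^*\widetilde{\mathcal C}(\ell)W$ is a linear combination of precomputed matrices, and it is positive semidefinite without any online correction. By Weyl's inequality its eigenvalues differ from those of $W^*\mathcal C(\nu,\ell)W$ by at most $\varepsilon$.

## 6. Conclusions

We determined the leading-order number of terms in an optimal linearly separable approximation of Matérn covariance operators, uniformly over the range of correlation lengths. To this order, nothing is lost by using only Matérn snapshots and by requiring a valid covariance operator. The results concern the linearisation error in exact arithmetic. We have not quantified the $o(1)$ terms, and we have not analysed rounding errors or the error of a subsequent reduced basis projection.

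## Appendix A. Proofs of auxiliary results

### A.1. Proof of Lemma 3.1

Let $\Sigma=\{|\arg z|<\vartheta\}$ with $\vartheta=\arccos\frac1{2N}$. For $z\in\partial\Sigma\setminus\{0\}$ we have
$$|B(z)|^2\ge\Big(\frac{2N-1}{2N+1}\Big)^N\ge\frac13,\qquad|z^2-\kappa^2|\ge\frac{|z|^2+\kappa^2}{\sqrt2}.$$
Moreover, (2.1) gives $\|z^dM(z|\cdot|)\|_{L^1(\mathbb R^d)}\le CN^{\nu+d}$. By the residue theorem, the error in the lemma at a point $x\ne0$ equals
$$\frac{\kappa^{-d}B(\kappa)}{2\pi i}\int_{\partial\Sigma}\frac{z^dM(z|x|)}{B(z)}\,\frac{2\kappa\,dz}{z^2-\kappa^2}.$$
We take the $L^1$ norm under the integral and use $\int_0^\infty\kappa(t^2+\kappa^2)^{-1}dt=\pi/2$. ∎

### A.2. A jump relation

Lemmas 3.2 and 4.2 must account for the branch cut of $M$. We reduce the jump across the cut to an integral equation with Carleman's kernel. A reduction of this type is used for other covariance operators in [4].

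Call $f$ *admissible* if it is analytic on $\mathbb C\setminus(-\infty,0]$, is real on $(0,\infty)$, extends continuously to the closed upper half-plane, and satisfies
$$\operatorname{Re}\big(e^{-i\pi\nu}f(-x+i0)\big)=\cos(\pi\nu)f(x)\qquad(x>0).\tag{A.1}$$
Since $K_\nu(xe^{i\pi})=e^{-i\pi\nu}K_\nu(x)-i\pi I_\nu(x)$, the function $z\mapsto M(zr)$ is admissible for every $r\ge0$.

Let $\mathcal S:=\{\nu-\frac12+n:n\in\mathbb Z,\ (-1)^n\cos\pi\nu\ge0\}$. This set meets every half-open interval of length two. If $f=z^\beta h$ with $\beta\in\mathcal S$, then (A.1) is equivalent to
$$\operatorname{Im}h(-x+i0)=|\cos\pi\nu|\,h(x).\tag{A.2}$$

Define
$$(Tu)(z):=\frac1\pi\int_0^\infty\frac{u(y)}{y+z}\,dy,\qquad V_a(z):=|\cos\pi\nu|\,e^{-az}B(z)\quad(a\ge1).$$
On $L^2(0,\infty)$ we have $0\le T\le\mathrm{Id}$, by Hilbert's inequality and the identity $(x+y)^{-1}=\int_0^\infty e^{-sx}e^{-sy}\,\mathrm ds$.

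Suppose that all nodes are at least $\gamma_0$. Then $|V_a|\le1$ and $V_a\ge-e^{-\gamma_0}$ on $(0,\infty)$, because $B\ge0$ on $[0,\gamma_0]$. Hence $\mathrm{Id}+T^{1/2}V_aT^{1/2}\ge(1-e^{-\gamma_0})\,\mathrm{Id}$. The identity
$$(\mathrm{Id}+TV_a)^{-1}=\mathrm{Id}-T^{1/2}(\mathrm{Id}+T^{1/2}V_aT^{1/2})^{-1}T^{1/2}V_a$$
and its adjoint show that
$$\|(\mathrm{Id}+TV_a)^{-1}\|_{L^2\to L^2}=\|(\mathrm{Id}+V_aT)^{-1}\|_{L^2\to L^2}\le C.\tag{A.3}$$

We also record some properties of $q$ and $U$. From $2(\operatorname{Re}q)^2=|q|^2+\operatorname{Re}q^2$ and $|q+b|^2\ge|q|^2+b^2$ we obtain
$$|\operatorname{Re}z|\le\operatorname{Re}q\le|\operatorname{Re}z|+b,\qquad|q+b|\ge|z|.\tag{A.4}$$
On both sides of the slits $z=iy$, $|y|\ge b$, the value $q$ is imaginary and $|q+q_j|^2=y^2+\kappa_j^2$. So $|U|=1$ there. Finally, $U(x)/U(-x)=e^{-x}B(x)$ for $x>0$.

### A.3. Proof of Lemma 3.2

By the Hahn–Banach theorem it suffices to bound $|f(\kappa)|$ for $f(z)=\int_{[0,1]}M(zr)\,\mu(dr)$, where $\mu$ is a real measure of total variation at most one and $f(\kappa_j)=0$ for all $j$. The function $f$ is admissible, and $|f(z)|\le C(1+|z|)^\nu e^{z_-}$.

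Choose $\beta\in\mathcal S\cap[-2,0)$ and $n=\lceil\nu\rceil+3$, and set
$$m(z):=\frac{z^{-\beta}f(z)}{U(z)\,(q(z)+b)^n}.$$
This function is analytic in $\Omega\setminus(-\infty,0]$ and continuous up to the boundary from each side. By (A.4) it is $O(1/|z|)$ at infinity. On the two slits $|m(z)|\le C/|z|$, with $C$ independent of the nodes and of $b$. By (A.2),
$$\operatorname{Im}m(-x+i0)=V_1(x)m(x).$$

Cauchy's formula therefore gives $m=m_0-T(V_1m)$ on $(0,\infty)$, where $m_0$ is the contribution of the two slits. It satisfies
$$|m_0(x)|\le C\int_1^\infty\frac{dy}{y\,|iy-x|}\le C\,\frac{\log(2+x)}{1+x}.$$
Since $m\in L^2(0,\infty)$, the estimate (A.3) yields $\|m\|_{L^2}\le C$. The Cauchy–Schwarz inequality then gives $|m(\kappa)|\le C+\kappa^{-1/2}\|m\|_{L^2}\le C$. Thus $|f(\kappa)|\le C\kappa^\beta(q(\kappa)+b)^n|U(\kappa)|$. ∎

### A.4. Proof of Lemma 3.3

Coefficients that give an error below $\delta$ at one value of $\kappa$ also do so nearby. A partition of unity therefore gives continuous $F_j$ such that $e_\kappa:=c_\kappa-\sum_{j=1}^NF_j(\kappa)c_{\kappa_j}$ satisfies $\|e_\kappa\|_{L^1(\mathbb B)}<\delta$ on $I$.

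The functions $e_\kappa$ are uniformly bounded. Choose an even $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ that equals one on $\mathbb B$ and is supported so close to $\mathbb B$ that $\|\chi e_\kappa\|_{L^1}\le2\delta$ on $I$. By (2.3) and the rapid decay of $\hat\chi$, there is $A>0$ with $|\widehat{\chi e_\kappa}(\xi)|\le A|\xi|^{-2\alpha}$ for all $\kappa\in I$.

Put $\kappa_0^{2\alpha}=A/(2\delta)$ and $F_0=2^{\alpha+1}\delta\kappa_0^d/A_0$. Then
$$|\widehat{\chi e_\kappa}(\xi)|\le2\delta\min\{1,(\kappa_0/|\xi|)^{2\alpha}\}\le F_0\hat c_{\kappa_0}(\xi)\le2^{\alpha+1}\delta.$$
Hence the Fourier transform of $F_0c_{\kappa_0}-\chi e_\kappa$ takes values in $[0,2^{\alpha+2}\delta]$. Since $\chi(x-y)=1$ for $x,y\in D$, convolution with this function, compressed to $X$, is $\widetilde{\mathcal C}_\kappa-\mathcal C_\kappa$. ∎

### A.5. Proof of Lemma 4.1

Take a path in $D$ whose endpoints are more than $a$ apart, and let $0\le v\in C_c^\infty(D)$ be positive on it. Let $w$ be the rotational average of $x\mapsto\int v(x+y)v(y)\,dy$. It is smooth, and by the intermediate value theorem it is positive on $a\mathbb B$. There $1/w$ agrees with a fixed $C_c^\infty$ function. Hence $h_j:=H_j/w$, extended by zero, satisfies $\|h_j\|_A\le C\|H_j\|_A$.

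Let $v_\xi(x)=v(x)\cos(\xi\cdot x)$ and $v'_\xi(x)=v(x)\sin(\xi\cdot x)$. For a bounded operator $\mathcal A$ on $X$ define
$$\Lambda_j(\mathcal A):=(2\pi)^{-d}\int\hat h_j(\xi)\big(\langle\mathcal Av_\xi,v_\xi\rangle+\langle\mathcal Av'_\xi,v'_\xi\rangle\big)\,d\xi.$$
Then $|\Lambda_j(\mathcal A)|\le C_1\|H_j\|_A\|\mathcal A\|$ with $C_1=C_1(D,a)$, and
$$\Lambda_j(\mathcal C_\kappa)=\iint c_\kappa(x-y)h_j(x-y)v(x)v(y)\,dx\,dy=\int c_\kappa h_jw=\int c_\kappa H_j.$$

Suppose that an $(N-1)$-term approximation $\widetilde{\mathcal C}$ has error less than $(2NC_1\max_j\|H_j\|_A)^{-1}$. Then the $N\times N$ matrix $(\Lambda_j(\widetilde{\mathcal C}_{\kappa_i}))$ differs from the identity by less than $1/N$ in every entry, so it is invertible. But its rank is at most $N-1$, a contradiction. ∎

### A.6. Proof of Lemma 4.2

*Step 1: $|U(z)|\le e^{z_-}$.* The function
$$U_1(z):=e^{(q-z)/2}\prod_j\frac{z+\kappa_j}{q+q_j}$$
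is analytic in the right half-plane and, by (A.4), bounded there. It has modulus one at $z=iy$ for $|y|\ge b$. For $|y|<b$ we have $q\in(0,b]$, and (4.1) gives
$$|U_1(iy)|^2=e^q\prod_j\frac{q_j-q}{q_j+q}\le\exp\Big(q-2q\sum_j\frac1{q_j}\Big)=1.$$
By the Phragmén–Lindelöf principle, $|U_1|\le1$ for $\operatorname{Re}z\ge0$. The claim follows, since $|U(z)|\le|U_1(z)|$ and $|U(-z)|=|e^zU_1(z)|$ there.

*Step 2: an entire substitute for $U$.* We discretise a distribution of zeros, as is customary in the construction of multipliers [11]. By (4.1), the function
$$\theta(t):=\frac t2-\sum_j\arctan\frac t{q_j}$$
increases strictly from $0$ to $\infty$, and $\theta(t)\le t/2$. Define $t_n\ge2\pi n$ by $\theta(t_n)=\pi n$, and put
$$\Psi(w):=\prod_{n\ge1}\Big(1+\frac{w^2}{t_n^2}\Big),\qquad\psi(w):=e^{w/2}\prod_j\frac{q_j}{w+q_j}.$$

Let $\operatorname{Re}w\ge1$ and $g(t):=\log|1+w^2/t^2|$. The classical integrals
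$$\int_0^\infty g\,dt=\pi\operatorname{Re}w,\qquad\int_0^\infty g(t)\frac{q_j\,dt}{q_j^2+t^2}=\pi\log\Big|1+\frac w{q_j}\Big|$$
show that $\log|\psi(w)|=\int_0^\infty g\,d(\theta/\pi)$. On the other hand, $\log|\Psi(w)|=\int_0^\infty g\,d\lfloor\theta/\pi\rfloor$. Integration by parts gives
$$\Big|\log\Big|\frac{\Psi(w)}{\psi(w)}\Big|\Big|\le\int_0^\infty\min\{t,1\}\,|g'(t)|\,dt\le p_0\log(2|w|)$$
with an absolute constant $p_0$. For the last inequality we use $|g'|\le|t+iw|^{-1}+|t-iw|^{-1}+2/t$ when $t\le2|w|$, and $|g'|\le3|w|^2/t^3$ otherwise.

For all $w$ with $\operatorname{Re}w\ge0$ we have $|\Psi(w)|\le|\Psi(w+1)|$ and $|\psi(w+1)|\le e^{1/2}|\psi(w)|$. So $|\Psi/\psi|\le C(1+|w|)^{p_0}$ in this half-plane.

Since $\Psi$ is even, the function
$$G(z):=U(z)\frac{\Psi(q(z))}{\psi(q(z))}=e^{-z/2}\,\Psi(q(z))\prod_j\frac{z-\kappa_j}{q_j}$$
is entire, and it is real on $\mathbb R$. By Step 1 and $q_j\ge1$,
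$$|G(z)|\le Cb^{p_0}(1+|z|)^{p_0}e^{z_-},\qquad|G'(\kappa_j)|\ge(2q_j)^{-p_0}|U'(\kappa_j)|.$$

*Step 3: an admissible interpolant.* Fix $\beta\in\mathcal S$ with $\beta\ge2\nu+1$ and an integer $n\ge p_0+\beta+2d+3$. With $\delta=(a-1)/n$ put
$$G_1(z):=G(z)\Big(\frac{1-e^{-\delta z}}z\Big)^n.$$
Then $|\cos\pi\nu|\,G_1(x)/G_1(-x)=V_a(x)$ for $x>0$.

Fix $j$. For $\operatorname{Re}z\ge0$ we have $|V_a(z)/(z-\kappa_j)|\le e^{-\operatorname{Re}z}/\gamma_0$. By (A.3), the equation
$$(\mathrm{Id}+V_aT)u=\frac{V_a}{\,\cdot-\kappa_j}$$
has a real solution with $\|u\|_{L^2}\le C$. Set
$$m(z):=\frac1{z-\kappa_j}-(Tu)(z),\qquad f(z):=z^\beta G_1(z)m(z).$$

We have $u=V_am$ on $(0,\infty)$, and this identity extends $u$ analytically to $\operatorname{Re}z>0$. There $|Tu(z)|\le C|z|^{-1/2}$ by the Cauchy–Schwarz inequality. Hence $|u(z)|\le C|z|^{-1/2}$ for $|\arg z|\le\pi/4$.

For $z$ in the upper half-plane we may therefore rotate the path of integration in $Tu$ to the ray $\arg y=\pi/4$. On this ray $|y+z|\ge(|y|+|z|)/C$. It follows that $Tu$ extends continuously to $0\le\arg z\le\pi$, $z\ne0$, with $|Tu(z)|\le C|z|^{-1/2}$. The Plemelj formula gives
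$$\operatorname{Im}m(-x+i0)=u(x)=V_a(x)m(x).$$
So $G_1m$ satisfies (A.2), and $f$ is admissible.

By the maximum principle on the disc $|z-\kappa_j|\le1$, the function $G_1(z)/(z-\kappa_j)$ obeys the same growth bound as $G_1$. Altogether,
$$|f(z)|\le Cb^{p_0}|z|^{2\nu}(1+|z|)^{-2\nu-2d-3}e^{az_-},\tag{A.5}$$
$$f(\kappa_i)=0\quad(i\ne j),\qquad|f(\kappa_j)|=\kappa_j^\beta|G_1'(\kappa_j)|\ge\frac{|U'(\kappa_j)|}{C(b+\gamma)^C}.\tag{A.6}$$

*Step 4: inversion.* We now invert the $K$-transform. Let $\mathcal I(t):=(f(it)-f(-it))/(2i)$, which is real for $t>0$. Cauchy's theorem in the right half-plane and (A.5) give
$$f(\kappa)=-\frac2\pi\int_0^\infty\frac{t\,\mathcal I(t)}{t^2+\kappa^2}\,dt,\qquad\int_0^\infty t^{2l+1}\mathcal I(t)\,dt=0\quad(l=0,\dots,d).\tag{A.7}$$
The function $\mathcal J(y):=2^{\nu-1}\Gamma(\nu)y^{-\nu}J_\nu(y)$ is even and smooth. By Poisson's integral, it and all its derivatives are bounded on $\mathbb R$. By [7, 6.521.2],
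$$\int_0^\infty M(\kappa r)\,\mathcal J(tr)\,r\,dr=\frac1{\kappa^2+t^2}.$$
Fubini's theorem therefore yields
$$f(\kappa)=\int_0^\infty M(\kappa r)\phi(r)\,r\,dr,\qquad\phi(r):=-\frac2\pi\int_0^\infty t\,\mathcal I(t)\mathcal J(tr)\,dt.$$
By (A.5), $\|\phi\|_{C^{2d}}\le Cb^{p_0}$. By (A.7) and evenness, all derivatives of $\phi$ up to order $2d$ vanish at zero.

We claim that $\phi(r)=0$ for $r>a$. The value $\phi(r)$ is a real multiple of the real part of
$$\int_0^\infty t^{1-\nu}H^{(1)}_\nu(tr)\,\mathcal I(t)\,dt,$$
where $H^{(1)}_\nu$ is the Hankel function. In the first quadrant $\mathcal I$ is analytic and $|H^{(1)}_\nu(y)|\le C(1+|y|^{-\nu})e^{-\operatorname{Im}y}$. By (A.5) we may rotate the path to $t=ix$. Since $H_\nu^{(1)}(iy)=\frac2{\pi i}e^{-i\pi\nu/2}K_\nu(y)$, the integral becomes
$$\frac1\pi\int_0^\infty x^{1-\nu}K_\nu(xr)\,e^{-i\pi\nu}\big(f(-x+i0)-f(x)\big)\,dx.$$
Its real part vanishes by (A.1), which proves the claim.

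Finally, put
$$H_j(x):=\frac{|x|^{2-d}\phi(|x|)}{|\mathbb S^{d-1}|\,f(\kappa_j)}.$$
This function is supported in $a\mathbb B$ and satisfies $\int c_{\kappa_i}H_j=\delta_{ij}$. The vanishing of $\phi$ at zero gives $\|H_j\|_{C^d}\le Cb^{p_0}/|f(\kappa_j)|$. The bound on $\|H_j\|_A$ follows from (A.6). ∎

### A.7. Proof of Lemma 4.3

Let $\kappa_j$ belong to the index $k$. Put $\omega=\omega_k\in(0,L]$ and $\lambda=\eta L$, and define
$$f(e^s):=\frac{\sin\omega s}{\omega s}\,e^{-\lambda s^2}.$$
For nodes with the same index $k$ we have $f(\kappa_i/\kappa_j)=\delta_{ij}$. For all other nodes $|\log(\kappa_i/\kappa_j)|\ge\eta$, so $|f(\kappa_i/\kappa_j)|\le e^{-\eta^3L}$.

The Mellin transform of $f$ is
$$\widetilde f(p)=\frac1{2\omega}\sqrt{\frac\pi\lambda}\int_{-\omega}^\omega e^{(p+iv)^2/(4\lambda)}\,dv.$$
Since $1/\widetilde M$ is entire by (2.3), the real function
$$m(r):=\frac1{2\pi i}\int_{\operatorname{Re}p=c}\frac{\widetilde f(p)}{\widetilde M(p)}\,r^p\,dp$$
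does not depend on $c\in\mathbb R$. Taking $c=1$ and using Fubini's theorem and Mellin inversion, we obtain $\int_0^\infty M(\kappa r)m(r)\,dr/r=f(\kappa)$.

For bounded $c$, Stirling's formula gives $|1/\widetilde M(c+iy)|\le C(1+|y|)^Ce^{\pi|y|/2}$. Completing the square in $y$ yields
$$|m^{(l)}(r)|\le L^Ce^{\pi\omega/2+\pi^2\lambda/4}\,r^{c-l}\qquad(0\le l\le d).$$
We use $c=2d+1$ for $r\le1$ and $c=0$ for $r>1$. Then $H(x):=|x|^{-d}m(|x|)/|\mathbb S^{d-1}|$ satisfies
$$\|H\|_A\le C\|H\|_{W^{d,2}}\le L^Ce^{\pi\omega/2+\pi^2\lambda/4}.$$

Fix a radial $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ that is supported in $\frac12\mathbb B$ and equals one on $\frac14\mathbb B$. Set $H_j(x):=\chi(x)\kappa_j^dH(\kappa_jx)$. Since $\pi^2/4<3$, we have for large $L$
$$\|H_j\|_A\le L^Ce^{d(k+1)+\pi\omega_k/2+\pi^2\eta L/4}\le e^{(1-\eta)L}.$$

It remains to bound the effect of the cut-off. We take $c=-L$ and apply the functional equation $\lceil L/2\rceil$ times to each Gamma factor in (2.3). This gives $|1/\widetilde M(-L+iy)|\le L^Le^{C(L+|y|)}$, and hence $|m(r)|\le(CL/r)^L$. As $0<M\le1$,
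$$\Big|\int c_{\kappa_i}H_j-f(\kappa_i/\kappa_j)\Big|\le\int_{1/4}^\infty|m(\kappa_jr)|\,\frac{dr}r\le\Big(\frac{4CL}{\kappa_j}\Big)^L\le e^{-L},$$
provided that $e^{k_0}\ge4eC$. ∎

### A.8. Proof of Lemma 5.1

*(a)* The sum in (4.1) is strictly decreasing in $b$. For $2N>\gamma$ there is thus a solution, and it satisfies $b\le2N\le\sqrt{b^2+\gamma^2}$. Hence $q=2N(1+o(1))$ uniformly on $[\gamma_0,\gamma]$.

Let $h=(\gamma-\gamma_0)/4$. The monic Chebyshev polynomial of $[\gamma_0,\gamma]$ has maximum modulus $2h^N$. Its derivative at each zero has modulus at least $Nh^{N-1}\ge h^N$. Inserting these facts into (3.1) proves (a).

*(b)* If $\tau=0$, apply (a) with $N=\lceil L/\log(L/\gamma)\rceil$. Then $N=o(L)$, $N/\gamma\to\infty$ and $N\log(N/\gamma)\sim L$. The claim follows from (2.4).

Now let $\tau>0$, and let $k,P,Q$ be as in Definition 2.3. We first construct the limit distribution of the nodes. Parametrise $[0,\tau]$ by $x=(t-1/t)/P$ with $1\le t\le1/k$. Put $b_*=2/P$ and $q_*(x):=\sqrt{x^2+b_*^2}=(t+1/t)/P$. Define the measure
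$$d\rho:=\frac1{\pi P}\,\frac{(1+t^{-2})\,dt}{\sqrt{(t^2-1)(1-k^2t^2)}},$$
which we also regard as a measure in $x$. The substitution $t=(1-k'^2\sin^2\varphi)^{-1/2}$ gives $d\rho=q_*\,d\varphi/\pi$ on $0\le\varphi\le\pi/2$. Hence
$$\rho([0,\tau])=\frac Q{\pi P}=\Phi(\tau),\qquad\int\frac{d\rho}{q_*}=\frac12.\tag{A.8}$$

We claim that
$$\frac{q_*(x)-x}2+\int\log\frac{|x-y|}{q_*(x)+q_*(y)}\,d\rho(y)=-1\qquad(0\le x\le\tau).\tag{A.9}$$
For $x=(z-1/z)/P$ the left-hand side equals
$$u(z):=\frac1{Pz}+\int\log\Big|\frac{z-t}{z+t}\Big|\,d\rho(t).$$
The function $u$ is continuous on $[1,\infty)$ and tends to zero at infinity. Consider the Cauchy transform of the arcsine density,
$$S(Z):=\frac1\pi\,\mathrm{p.v.}\!\int_1^{k^{-2}}\frac{dv}{(Z-v)\sqrt{(v-1)(1-k^2v)}}.$$
It vanishes on $(1,k^{-2})$, equals $((Z-1)(k^2Z-1))^{-1/2}$ for $Z>k^{-2}$, and satisfies $S(0)=-1$. Substituting $v=t^2$ and using partial fractions, we find, in the sense of distributions,
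$$Pu'(z)=-z^{-2}+S(z^2)+z^{-2}\big(S(z^2)-S(0)\big)=(1+z^{-2})S(z^2).$$
Thus $u$ is constant on $[1,1/k]$. The substitution $z=1/(k\sin\varphi)$ gives $\int_{1/k}^\infty(1+z^{-2})S(z^2)\,dz=P$. This proves (A.9).

We now discretise $\rho$. Let $N=\lceil L\Phi(\tau)\rceil$, define $x_j$ by $\rho([0,x_j])=j\Phi(\tau)/N$, and put $\kappa_j=\gamma_0+(\gamma-\gamma_0)x_j/\tau$. Then $L^{-1}\sum_j\delta_{x_j}\to\rho$ weakly. By (A.8) and strict monotonicity in $b$, equation (4.1) eventually has a solution, and $b/L\to b_*$. For $\kappa=\gamma_0+(\gamma-\gamma_0)x/\tau$ we obtain, uniformly in $x\in[0,\tau]$,
$$\frac{\log|U(\kappa)|}L=\frac{q_*(x)-x}2+\frac1L\sum_i\log\frac{|x-x_i|}{q_*(x)+q_*(x_i)}+o(1).$$
The same formula holds for $L^{-1}\log|U'(\kappa_j)|$ at $x=x_j$, with the term $i=j$ omitted.

If $|x-y|$ is replaced by $\max\{|x-y|,\delta\}$, the sums converge uniformly to the corresponding integral. Since $\rho(I)\le C|I|^{1/2}$ for all intervals $I$, this replacement changes the integral in (A.9) by at most $C\sqrt\delta$. It can only increase the sums, which proves the upper bound for $|U|$.

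The same estimate for $\rho$ gives $|x_i-x_j|\ge|i-j|^2/(CN^2)$. At $x=x_j$ the replacement therefore changes the normalised sum over $i\ne j$ by at most
$$\frac2L\sum_{n\ge1}\log^+\frac{C\delta N^2}{n^2}\le C\sqrt\delta.$$
Letting $\delta\to0$ proves the lower bound for $|U'(\kappa_j)|$. ∎
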